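\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\bf Equilibrium Values of Singular Forward-Backward Linear Quadratic Problems: Uniqueness under Endpoint Convexity and Indeterminacy without It}
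\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-loop equilibria of the time-inconsistent linear quadratic problem for forward-backward stochastic differential equations are described by the generalized equilibrium Riccati equation of L\"u and Ma. In the singular case this equation contains a function-valued parameter, and only some choices of it may give a solution. We ask whether different admissible choices can give different values, and how an admissible choice can be found. Suppose that the weights are Lipschitz in the initial time and that the cost is endpoint convex: for zero initial state, it dominates the terminal forward state, the initial backward state, and any decrease of the control weight in the initial time. Then, in every dimension, all equilibria have the same value. An equilibrium exists exactly when the equilibria of the problems with control weight $R+\e I$ stay bounded in $L^2$ as $\e\to0$, and these then converge to an admissible parameter. Both conclusions can fail if the cost is only convex. Indeed, up to a translation, every analytic subset of $[0,1]$ is the set of equilibrium values of a scalar problem with nonnegative weights.
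\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93E20, 49N10.

\bigskip

\noindent{\bf Key Words}. time-inconsistency, forward-backward stochastic differential equation, singular linear quadratic problem, generalized equilibrium Riccati equation.

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a one-dimensional Brownian motion $W$, with augmented filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$. Write $\E_t=\E(\cdot\,|\,\mathcal F_t)$. Matrices carry the Frobenius inner product and norm, and $\dagger$ denotes the Moore--Penrose inverse. The symmetric and the positive semidefinite $n\times n$ matrices form the sets $\mathbb S^n$ and $\mathbb S^n_+$. Controls belong to the space $\cU[t,T]=L^2_{\mathbb F}(t,T;\R^k)$ of adapted square integrable processes. Strategies belong to $\bL=L^2(0,T;\R^{k\times n})$. The norm of either space is written $\|\cdot\|$.

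For $t\in[0,T)$, $x\in L^2_{\mathcal F_t}(\Omega;\R^n)$ and $u\in\cU[t,T]$, the state $(X,Y,Z)$ takes values in $\R^n\times\R^m\times\R^m$ and solves the forward-backward stochastic differential equation (FBSDE, for short)
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)\,ds+(CX+Du)\,dW(s), & s\in[t,T],\\
dY=-(\wh AX+\wh Bu+\wh CY+\wh DZ)\,ds+Z\,dW(s), & s\in[t,T],\\
X(t)=x,\quad Y(T)=HX(T).
\end{cases}
\end{equation}
The cost is
\begin{equation}\label{cost}
\begin{aligned}
\cJ(t,x;u)=\frac12\E_t\Big[&\int_t^T\big(\la Q(s,t)X,X\ra+\la R(s,t)u,u\ra+\la M(s,t)Y,Y\ra+\la N(s,t)Z,Z\ra\big)ds\\
&+\la G_1(t)X(T),X(T)\ra+\la G_2(t)Y(t),Y(t)\ra\Big].
\end{aligned}
\end{equation}
The coefficients in \eqref{state} are deterministic, measurable and bounded. The weights in \eqref{cost} are deterministic, symmetric and continuous, and may be indefinite. As in L\"u and Ma \cite{LM}, the minimization of \eqref{cost} subject to \eqref{state} is called {\bf Problem (TI-FBSLQ)}. It is time-inconsistent, and we use their notion of solution.

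\begin{definition}
A strategy $\Th\in\bL$ is a closed-loop equilibrium strategy if, for all $t\in[0,T)$, all square integrable $\mathcal F_t$-measurable $x$ and $v$, and all positive sequences $h_j\to0$,
$$
\liminf_{j\to\infty}\frac{\cJ(t,x;u^{h_j})-\cJ(t,x;u^0)}{h_j}\ge0\quad\mbox{a.s.}
$$
Here $u^h=\Th X^h+v{\bf 1}_{[t,t+h]}$, and $X^h$ is the forward state generated by $u^h$. The set of these strategies, called equilibria for short, is denoted by $\cE$.
\end{definition}

\begin{assumption}\label{A1}
The functions $G_1,G_2$ are Lipschitz. The functions $Q(s,\cdot)$, $R(s,\cdot)$, $M(s,\cdot)$, $N(s,\cdot)$ are Lipschitz on $[0,s]$, uniformly in $s$.
\end{assumption}

A prime on a weight denotes its derivative in the initial time $t$, taken to be zero where it does not exist. When $Q,R,M,N$ appear without arguments, they are evaluated on the diagonal $s=t$. The letter $\cC$ stands for a constant whose value may change.

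For $\Th\in\bL$, put $A_\Th=A+B\Th$ and $C_\Th=C+D\Th$. Let $\Pi(s)$ and $P(s;t)$, $0\le t\le s\le T$, solve the linear equations
\begin{equation}\label{lin}
\begin{cases}
\dot\Pi+\Pi A_\Th+\wh A+\wh B\Th+\wh C\Pi+\wh D\Pi C_\Th=0,\\
\partial_sP+PA_\Th+A_\Th^\top P+C_\Th^\top PC_\Th+Q(s,t)+\Th^\top R(s,t)\Th\\
\qquad+\Pi^\top M(s,t)\Pi+C_\Th^\top\Pi^\top N(s,t)\Pi C_\Th=0,\\
\Pi(T)=H,\quad P(T;t)=G_1(t).
\end{cases}
\end{equation}
Define the following functions of $t$, adding a subscript $\Th$ when needed:
\begin{equation}\label{defs}
\begin{gathered}
V=P(t;t)+\Pi^\top G_2\Pi,\qquad U=V+\Pi^\top(N-G_2)\Pi,\qquad S=R+D^\top UD,\\
L=B^\top V+D^\top UC+(\wh B+\wh D\Pi D)^\top G_2\Pi,\qquad F=S\Th+L.
\end{gathered}
\end{equation}
The cost of following $\Th$ from $(t,x)$ is $\frac12\la V_\Th(t)x,x\ra$, so we call $V_\Th$ the value of $\Th$. We rely on the following characterization.\footnote{See Theorems 1.1 and 2.1 of the arXiv version of \cite{LM}, where $P=P_1+P_3$ and $\Pi=P_2$. In formula (2.2) there, $P_2$ is misprinted as $P_1$. We use the form derived in the proof.}

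\begin{proposition}[L\"u and Ma \cite{LM}]\label{char}
Under Assumption \ref{A1}, a strategy $\Th\in\bL$ belongs to $\cE$ if and only if $S_\Th\ge0$ and $F_\Th=0$ a.e.
\end{proposition}

Solving $F=0$ for $\Th$ gives
\begin{equation}\label{gere}
\Th=-S^\dagger L+(I-S^\dagger S)\theta_0,\qquad S\ge0,\quad SS^\dagger L=L,\quad S^\dagger L\in\bL,
\end{equation}
with a parameter $\theta_0\in\bL$. The system \eqref{lin}--\eqref{gere} is the generalized equilibrium Riccati equation of \cite{LM}. In the time-consistent theory, if one parameter gives a solution then every parameter does, and the value is always the same \cite{AMZ,SLY}. L\"u and Ma found a time-inconsistent example in which one parameter works and another does not. Their criterion therefore requires a search over $\bL$ when $S$ is singular. This leads to the question studied here:

\begin{quote}
\it Can different admissible parameters give different values, and can an admissible parameter be found without a search?
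\end{quote}

Call the cost \emph{convex} if $\E\cJ(t,0;u)\ge0$ for all $t\in[0,T)$ and $u\in\cU[t,T]$. The answer turns on a strengthening of convexity at the two free endpoints $X(T)$ and $Y(t)$ of the FBSDE.

\begin{assumption}[endpoint convexity]\label{A2}
There are $\delta>0$ and $R_0\in C([0,T]^2;\mathbb S^k_+)$ such that $R'(s,t)+R_0(s,t)\ge0$ for $t\le s$, and
\begin{equation}\label{coer}
2\E\cJ(t,0;u)\ge\delta\,\E\Big[|X(T)|^2+|Y(t)|^2+\int_t^T\la R_0(s,t)u,u\ra ds\Big]
\end{equation}
for all $t\in[0,T)$ and $u\in\cU[t,T]$, where $(X,Y,Z)$ solves \eqref{state} with $x=0$.
\end{assumption}

\begin{remark}\label{cases}
Given Assumption \ref{A1}, Assumption \ref{A2} holds in each of the following cases.
\begin{itemize}
\item[(a)] $R(s,t)$ is nondecreasing in $t$, for instance independent of $t$, and the cost remains convex when $G_1$ and $G_2$ are lowered by $\delta I$. Take $R_0=0$.
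\item[(b)] $Q,M,N\ge0$ on $[0,T]^2$, $G_1,G_2>0$, and $R(s,t)=\lambda(s,t)\bar R(s)$, where $\bar R\ge0$ and $\lambda$ is a positive Lipschitz discount function. Take for $R_0$ a multiple of $R$.
\item[(c)] $\E\cJ(t,0;u)\ge c\|u\|^2$ for some $c>0$ and all $t,u$. Take for $R_0$ a multiple of $I$.
\end{itemize}
The assumption does restrict the way in which $S$ degenerates. Lemma \ref{Spos} below, applied with $G_1-\delta I$ in place of $G_1$, shows that $\ker S=\ker R\cap\ker D$ a.e. The rank of $S$ may still vary with time, its positive eigenvalues need not be bounded away from zero, and $S\equiv0$ is allowed.
\end{remark}

Strategies in the closed subspace
$$
\bL_0=\{w\in\bL:\ Bw=0,\ Dw=0,\ \wh Bw=0,\ Rw=0\ \mbox{a.e.}\}
$$
affect neither the state nor, as we shall see, the cost. Under endpoint convexity they are the only source of non-uniqueness.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\cE\ne\emptyset$. Then $\cE=\Th^*+\bL_0$ for a unique $\Th^*$ orthogonal to $\bL_0$. The functions $P,\Pi,V$ and the closed-loop state $(X,Y,Z)$ are the same for all equilibria.
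\end{theorem}

To decide whether $\cE$ is empty, replace $R(s,t)$ by $R(s,t)+\e I$ with $\e>0$. If Assumption \ref{A1} holds and the cost is convex, the new problem has exactly one equilibrium $\Th_\e$. Its matrix $S$ is invertible, so its Riccati equation has no parameter (Proposition \ref{reg}).

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\e\to0^+$.
\begin{itemize}
\item[\rm(i)] If $\cE\ne\emptyset$, then $\|\Th_\e-\Th^*\|\to0$ and
$$
\sup_{[0,T]}\big(|V_{\Th_\e}-V_{\Th^*}|+|\Pi_{\Th_\e}-\Pi_{\Th^*}|\big)=o(\sqrt\e).
$$
\item[\rm(ii)] If $\cE=\emptyset$, then $\|\Th_\e\|\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Under Assumptions \ref{A1} and \ref{A2}, these theorems identify all admissible parameters. There are none unless $\Th^*=\lim\Th_\e$ exists. If it does, then \eqref{lin}--\eqref{gere} is solvable with the parameter $\theta_0$ if and only if
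$$
(I-S_{\Th^*}^\dagger S_{\Th^*})(\theta_0-\Th^*)\in\bL_0.
$$
Indeed, all equilibria have the same $S$ and $L$, so this expression is the difference between the strategy in \eqref{gere} and $\Th^*$.
\end{remark}

The parameter still matters under endpoint convexity.

\begin{example}
Let $n=m=k=1$, $B=H=G_1=G_2=1$, $\wh B=-2$ and $Q=2$, and let all other data vanish. Both assumptions hold. Here $S=0$, so \eqref{gere} sets $\Th=\theta_0$. We have
$$
F=V-2\Pi,\qquad -\dot V=2+2F\Th,\qquad -\dot\Pi=(\Pi-2)\Th,\qquad V(T)=2,\quad \Pi(T)=1.
$$
Hence $F=0$ is equivalent to $\Pi(t)=1+T-t$, that is, to $\Th(t)=-1/(1-T+t)$. For $T<1$ this is the only admissible parameter, and $\Th_\e$ converges to it. For $T\ge1$ there is no equilibrium.
\end{example}

None of the three terms on the right of \eqref{coer} can be deleted.

\begin{example}\label{three}
In each problem below $n=k=1$, unlisted data vanish, and $S_\Th=L_\Th=0$ for all $\Th$. Thus every strategy is an equilibrium, but the value depends on the strategy.
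\begin{itemize}
\item[(a)] Let $m=2$, $D=1$, $G_2=I$, $H=(1,0)^\top$, $\wh C={\rm diag}(0,1)$ and $\wh D=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then \eqref{coer} holds without $|X(T)|^2$. The value $V(0)=1+2\int_0^T|\wh C\Pi|^2ds$ equals $1$ only for $\Th=0$.
\item[(b)] Let $m=1$ and $\wh B=M=1$. Then \eqref{coer} holds without $|Y(t)|^2$, and $V(0)=\int_0^T(\int_s^T\Th\,dr)^2ds$.
\item[(c)] Let $m=1$ and $R(s,t)=s-t$. Then \eqref{coer} holds without the integral, and $V(0)=\int_0^Ts\,\Th^2ds$.
\end{itemize}
\end{example}

Under convexity alone, the set of equilibrium values
$$
\mathcal V=\{V_\Th(0):\ \Th\in\cE\}
$$
can be far more complicated than in these examples. Recall that a set is \emph{analytic} if it is a continuous image of a complete separable metric space. All Borel subsets of $[0,1]$ are analytic, and so are some non-Borel ones \cite[Sections 13 and 14]{Kechris}.

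\begin{theorem}\label{T3}
Under Assumption \ref{A1}, the set $\mathcal V$ is analytic. Conversely, for every analytic set $\mathcal A\subset[0,1]$ there is a problem with $n=m=k=1$, $T=2$, $C=D=0$, and nonnegative weights satisfying Assumption \ref{A1}, such that
$$
\mathcal V=2+\mathcal A\qquad\mbox{and}\qquad\lim_{\e\to0^+}\|\Th_\e\|=\infty.
$$
\end{theorem}

So a convex scalar problem can have any prescribed finite number of equilibrium values, a Cantor set of them, or a non-Borel set of them. In these problems the test of Theorem \ref{T2} detects none of the equilibria.

\medskip

We now place these results among earlier ones. For time-consistent stochastic linear quadratic problems, the generalized Riccati equation is due to Ait Rami, Moore and Zhou \cite{AMZ}. Sun, Li and Yong \cite{SLY} and Wang, Sun and Yong \cite{WSY} characterized open-loop solvability of convex problems through the perturbation $R+\e I$, and we take that perturbation from them. Their arguments compare minimal costs. This comparison is not available for equilibria, which need not minimize the cost.

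For time-inconsistent forward systems, Yong \cite{Yong} constructed closed-loop equilibria when $R$ is uniformly positive and the weights are nonnegative and monotone in the initial time. Ma and Wang \cite{MW} gave a direct proof. Hu, Jin and Zhou \cite{HJZ} proved uniqueness of open-loop equilibria for classes of problems with a scalar state. Existence results that allow a singular matrix $S$, together with Riccati equations depending on parameters, appear in \cite{LM0}.

Time-inconsistency caused by the forward-backward structure was studied by Wang, Yong and Zhou \cite{WYZ}. For Problem (TI-FBSLQ), well-posedness is treated in \cite{LM} in dimension one, with $R$, $N$ and $D^2$ uniformly positive. L\"u, Ma and Wang \cite{LMW} proved it in all dimensions for nonnegative monotone weights with $R$ and $G_2$ uniformly positive. Their idea of differentiating the value $V$ is used below. In both results $S$ is uniformly positive and the parameter is absent. We know of no published uniqueness theorem or parameter-free existence criterion for Problem (TI-FBSLQ) with singular $S$. For nonlinear problems with compact control sets and degenerate noise, \cite{LMW2} contains sufficient conditions for uniqueness and an example with two distinct equilibrium values. Theorem \ref{T3} is in the spirit of Datta's universality theorem for Nash equilibria of finite games \cite{Datta}.

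The proofs rest on three ideas.
\begin{enumerate}
\item We measure the distance between two strategies by the cost of the difference of their trajectories, and estimate it without inverting $S$. This distance controls the primitives of $Bw$ and $\wh Bw$, where $w$ is the difference of the strategies, much as in Goh's transformation for singular control \cite{Goh}. It does not control $w$. The equilibrium condition lets us eliminate the term containing $\wh Bw$, and the remaining term in $Bw$ can be integrated by parts.
\item The constants in this estimate depend on the strategies only through their $L^2$ norms. By stopping $\Th_\e$ when it has moved a unit distance from $\Th^*$, we obtain boundedness and strong convergence together.
\item For Theorem \ref{T3}, later players are made indifferent, while earlier players can be in equilibrium only if the later strategy satisfies countably many quadratic identities. These identities encode the branches of a tree.
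\end{enumerate}

Sections \ref{S2}, \ref{S3} and \ref{S4} prove Theorems \ref{T1}, \ref{T2} and \ref{T3}, respectively.

\section{Proof of Theorem \ref{T1}}\label{S2}

Assumption \ref{A1} is in force from now on. For $\Th\in\bL$, let $\Phi(s,t)$ solve
$$
d\Phi=A_\Th\Phi\,ds+C_\Th\Phi\,dW(s),\qquad \Phi(t,t)=I.
$$
By It\^o's formula, the closed-loop trajectory $(X,u,Y,Z)$ from $(t,x)$ is $z_\Th(\cdot,t)x$, where
$$
z_\Th(s,t)=\big(\Phi(s,t),\ \Th(s)\Phi(s,t),\ \Pi(s)\Phi(s,t),\ \Pi(s)C_\Th(s)\Phi(s,t)\big).
$$
We use two elementary facts about \eqref{lin}. The first follows from Gronwall's inequality.
\begin{itemize}
\item[(F1)] On bounded subsets of $\bL$, the moments $\E|\Phi(s,t)|^2$ are uniformly bounded, and $P,\Pi,V,U,S,L$ are bounded Lipschitz functions of $\Th$ with values in $L^\infty$. The functions $P,\Pi,V$ are continuous in time.
\item[(F2)] The restrictions of $\Pi,V,S,L,F$ to $[t,T]$ depend only on the restriction of $\Th$ to $[t,T]$.
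\end{itemize}

\begin{lemma}\label{Spos}
If the cost is convex, then $S_\Th\ge0$ a.e.\ for every $\Th\in\bL$. Hence $\cE=\{\Th:F_\Th=0\}$.
\end{lemma}

\begin{proof}
Fix $t<T$ and $v\in\R^k$. Take $x=0$ and $u=\Th X+v{\bf 1}_{[t,t+h]}$. Then $\sup_s\E|X(s)|^2\le\cC h$. By It\^o's formula, $Y=\Pi X+y$ and $Z=\Pi(C_\Th X+Dv{\bf 1}_{[t,t+h]})$, where
$$
\dot y+\wh Cy+(\wh B+\Pi B+\wh D\Pi D)v{\bf 1}_{[t,t+h]}=0,\qquad y(T)=0.
$$
Thus $|y|\le\cC h$, and $y=0$ on $[t+h,T]$. Since $\int_t^{t+h}|\Th|^2ds\to0$,
$$
\E\int_t^{t+h}\big(|X|^2+|Y|^2+|u-v|^2+|Z-\Pi Dv|^2\big)ds+\E\Big|X(t+h)-\int_t^{t+h}Dv\,dW\Big|^2+|Y(t)|^2=o(h).
$$
The running cost after $t+h$ and the terminal cost add up to $\frac12\E\la P(t+h;t)X(t+h),X(t+h)\ra$. By continuity of $P$, $R$ and $N$, we obtain
$$
0\le2\E\cJ(t,0;u)=\int_t^{t+h}\la S(s)v,v\ra ds+o(h).
$$
Apply Lebesgue's differentiation theorem for countably many $v$, and then Proposition \ref{char}.
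\end{proof}

For matrix-valued quadruples $z=(X,u,Y,Z)$ and $\bar z=(\bar X,\bar u,\bar Y,\bar Z)$ on $[t,T]$, put
\begin{align*}
[z,\bar z]_t=\E\Big[&\int_t^T\big(X^\top Q(s,t)\bar X+u^\top R(s,t)\bar u+Y^\top M(s,t)\bar Y+Z^\top N(s,t)\bar Z\big)ds\\
&+X(T)^\top G_1(t)\bar X(T)+Y(t)^\top G_2(t)\bar Y(t)\Big].
\end{align*}
Define $[z,\bar z]'_t$ in the same way, with a prime on each weight. Given $\Th_1,\Th_2\in\bL$, we abbreviate the subscript $\Th_i$ to $i$ and set
$$
V_{ij}(t)=[z_i(\cdot,t),z_j(\cdot,t)]_t,\qquad K_{ij}(t)=[z_i(\cdot,t),z_j(\cdot,t)]'_t,\qquad
\Lambda_i=\wh A+\wh B\Th_i+\wh C\Pi_i+\wh D\Pi_iC_i.
$$
Then $V_{ii}=V_i$, $V_{21}=V_{12}^\top$, and $V_{ij}(T)$ does not depend on $i,j$.

\begin{lemma}
The functions $V_{ij}$ are absolutely continuous, and
\begin{equation}\label{Vij}
\begin{aligned}
-\dot V_{ij}={}&A_i^\top V_{ij}+V_{ij}A_j+C_i^\top\big(V_{ij}+\Pi_i^\top(N-G_2)\Pi_j\big)C_j+Q+\Th_i^\top R\Th_j\\
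&+\Pi_i^\top M\Pi_j+\Lambda_i^\top G_2\Pi_j+\Pi_i^\top G_2\Lambda_j-K_{ij}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
With all one-variable factors evaluated at $s$, put
$$
q(s,t)=Q(s,t)+\Th_i^\top R(s,t)\Th_j+\Pi_i^\top M(s,t)\Pi_j+C_i^\top\Pi_i^\top N(s,t)\Pi_jC_j.
$$
The function $p_{ij}=V_{ij}-\Pi_i^\top G_2\Pi_j$ is given by
$$
p_{ij}(t)=\E\Big[\Phi_i(T,t)^\top G_1(t)\Phi_j(T,t)+\int_t^T\Phi_i(s,t)^\top q(s,t)\Phi_j(s,t)ds\Big].
$$
The same formula with $G_1',q'$ in place of $G_1,q$ gives $k_{ij}=K_{ij}-\Pi_i^\top G_2'\Pi_j$. Insert
$$
q(s,t)=q(s,s)-\int_t^sq'(s,r)dr,\qquad G_1(t)=G_1(T)-\int_t^TG_1'(r)dr.
$$
Since $\Phi_i(s,t)=\Phi_i(s,r)\Phi_i(r,t)$ and $(\Phi_1,\Phi_2)(s,r)$ is independent of $\mathcal F_r$, Fubini's theorem yields
$$
p_{ij}(t)=\E\Big[\Phi_i(T,t)^\top G_1(T)\Phi_j(T,t)+\int_t^T\Phi_i(s,t)^\top\big(q(s,s)-k_{ij}(s)\big)\Phi_j(s,t)ds\Big].
$$
By It\^o's formula, the right side represents the solution of the linear equation
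$$
-\dot p=A_i^\top p+pA_j+C_i^\top pC_j+q(t,t)-k_{ij},\qquad p(T)=G_1(T).
$$
Together with $-\dot\Pi_i=\Pi_iA_i+\Lambda_i$, this gives \eqref{Vij}.
\end{proof}

The following estimate is the basis of Theorems \ref{T1} and \ref{T2}. Put
$$
w=\Th_2-\Th_1,\qquad \wt z=(\wt X,\wt u,\wt Y,\wt Z)=z_2-z_1,\qquad \Xi(t)=[\wt z(\cdot,t),\wt z(\cdot,t)]_t,
$$
and
\begin{equation}\label{eta}
\eta=\sup_{t\in[0,T]}\int_t^T\la F_2-F_1,w\ra ds+\Big(\int_0^T|F_1|\,|w|\,ds\Big)^2.
\end{equation}
Both terms of $\eta$ are nonnegative.

\begin{theorem}\label{stab}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\|\Th_1\|,\|\Th_2\|\le\ell$. There is a constant $\cC$, depending only on $\ell$ and the data, such that for all $t\in[0,T]$,
\begin{gather}
\tr\Xi(t)+|V_2(t)-V_1(t)|^2+|\Pi_2(t)-\Pi_1(t)|^2+\sup_{s\in[t,T]}\E|\wt X(s,t)|^2\le\cC\eta,\label{st1}\\
\Big|\int_t^TBw\,ds\Big|^2+\Big|\int_t^T\wh Bw\,ds\Big|^2+\int_0^T\big(|Dw|^2+|Rw|^2\big)ds\le\cC\eta,\label{st2}\\
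\int_0^T\la F_2-F_1,w\ra ds\ge-\cC\eta.\label{st3}
\end{gather}
\end{theorem}

\begin{proof}
Set
$$
\Delta=\Pi_2-\Pi_1,\qquad \Gamma=V_{12}-V_{11},\qquad a=1+|\Th_1|^2+|\Th_2|^2.
$$
Then $\int_0^Ta\,ds\le\cC$, the functions $\Delta,\Gamma,\Xi$ vanish at $T$, and
\begin{equation}\label{alg}
V_{22}-V_{21}=\Gamma+\Xi,\qquad V_2-V_1=\Gamma+\Gamma^\top+\Xi.
\end{equation}
For each $x\in\R^n$, the quadruple $\wt z(\cdot,t)x$ solves \eqref{state} with zero initial state. Hence \eqref{coer} gives $\Xi\ge0$ and
\begin{equation}\label{basic}
\E|\wt X(T,t)|^2+|\Delta(t)|^2+\E\int_t^T\la R_0(s,t)\wt u(s,t),\wt u(s,t)\ra ds\le\delta^{-1}\tr\Xi(t).
\end{equation}
Let $\rho(t)=\sup_{s\in[t,T]}(\tr\Xi(s))^{1/2}$. Then $|\Xi|\le\rho^2\le\cC$ and $|\Delta|\le\cC\rho$. There are five steps.

\medskip

{\bf Step 1}. We show that
\begin{equation}\label{ctrl}
\sup_{s\in[t,T]}\E|\wt X(s,t)|^2+\int_t^T|Dw|^2ds+\Big|\int_t^TBw\,ds\Big|^2+\Big|\int_t^T\wh Bw\,ds\Big|^2\le\cC\rho(t)^2.
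\end{equation}

The matrix $\Psi_i(t)=\E\Phi_i(T,t)$ solves $\dot\Psi_i=-\Psi_iA_i$ with $\Psi_i(T)=I$. So $\Psi_i$ and $\Psi_i^{-1}$ are bounded, and $|\Psi_2-\Psi_1|\le\cC\rho$ by \eqref{basic}. Moreover,
\begin{equation}\label{mart}
\Psi_i(s)\Phi_i(s,t)=\E_s\Phi_i(T,t)=\Psi_i(t)+\int_t^s\Psi_i(r)C_i(r)\Phi_i(r,t)\,dW(r).
\end{equation}
The first equality and \eqref{basic} bound the first term of \eqref{ctrl}. The difference of the two integrands in \eqref{mart} is
$$
\Psi_1Dw\Phi_1+(\Psi_2-\Psi_1)C_2\Phi_2+\Psi_1C_2\wt X.
$$
By the It\^o isometry, its squared $L^2$ norm is at most $\E|\wt X(T,t)|^2$. Therefore $\E\int_t^T|\Psi_1Dw\Phi_1|^2ds\le\cC\rho(t)^2$. Since $\E\Phi_1(s,t)=\Psi_1(s)^{-1}\Psi_1(t)$ has a bounded inverse, Jensen's inequality bounds the second term.

Next, $\zeta=\Psi_1^{-1}\Psi_2-I$ satisfies $|\zeta|\le\cC\rho$, $\zeta(T)=0$ and $\dot\zeta=A_1\zeta-\zeta A_2-Bw$. Integration bounds the third term. By integration by parts, it follows that
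\begin{equation}\label{parts}
\Big|\int_t^T\varphi\,Bw\,ds\Big|\le\cC\rho(t)\Big(|\varphi(t)|+\int_t^T|\dot\varphi|\,ds\Big)
\end{equation}
for every absolutely continuous matrix function $\varphi$ with $n$ columns. To bound the last term of \eqref{ctrl}, integrate
$$
-\dot\Delta=\Delta A_2+\wh C\Delta+\wh D\Delta C_2+\Pi_1Bw+\wh Bw+\wh D\Pi_1Dw
$$
and use \eqref{parts} with $\varphi=\Pi_1$.

\medskip

{\bf Step 2}. We estimate the terms caused by time preference. Let
$$
\kappa(t)=\E\int_t^T\big\la(R'+R_0)(s,t)\,\wt u(s,t),\wt u(s,t)\big\ra ds,\qquad \wt K=K_{22}-K_{21}-K_{12}+K_{11}.
$$
Note that $0\le\kappa\le\cC$. We have $\wt Y=\Delta\Phi_2+\Pi_1\wt X$ and $\wt Z=\Delta C_2\Phi_2+\Pi_1Dw\Phi_2+\Pi_1C_1\wt X$. So Step 1 gives
$$
\sup_{s\in[t,T]}\E|\wt Y(s,t)|^2+\E\int_t^T|\wt Z(s,t)|^2ds\le\cC\rho(t)^2.
$$
Now $K_{12}-K_{11}=[z_1,\wt z]'_t$ and $\wt K=[\wt z,\wt z]'_t$. Write $R'=(R'+R_0)-R_0$, a difference of bounded nonnegative matrices. The Cauchy--Schwarz inequality and \eqref{basic} give
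\begin{equation}\label{Kest}
|K_{12}-K_{11}|\le\cC(\rho+\sqrt\kappa),\qquad \tr\wt K\ge\kappa-\cC\rho^2.
\end{equation}

\medskip

{\bf Step 3}. We bound the total variation $g(t)=\int_t^T|\dot\Gamma|\,ds$. Put
$$
\alpha_i=M\Pi_i+G_2\Lambda_i+\wh C^\top G_2\Pi_i,\qquad \beta_i=(N-G_2)\Pi_iC_i+\wh D^\top G_2\Pi_i.
$$
By definition,
\begin{gather}
F_i=R\Th_i+B^\top V_i+D^\top U_iC_i+(\wh B+\wh D\Pi_iD)^\top G_2\Pi_i,\label{Fi}\\
\Lambda_2-\Lambda_1=(\wh B+\wh D\Pi_1D)w+\wh C\Delta+\wh D\Delta C_2.\label{dLam}
\end{gather}
Subtract \eqref{Vij} for $(i,j)=(1,1)$ from \eqref{Vij} for $(i,j)=(1,2)$. The terms ending in $w$ add up to $F_1^\top w$, and we get
\begin{equation}\label{Gam}
-\dot\Gamma=A_1^\top\Gamma+\Gamma A_2+C_1^\top\Gamma C_2+F_1^\top w+\alpha_1^\top\Delta+\beta_1^\top\Delta C_2-(K_{12}-K_{11}).
\end{equation}
Each of $A_i,C_i,\alpha_i,\beta_i$ is bounded by $\cC\sqrt a$. By \eqref{Kest} and Gronwall's inequality,
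\begin{equation}\label{g}
|\Gamma(t)|\le g(t)\le\cC\int_t^T\big(a\rho+\sqrt\kappa+|F_1|\,|w|\big)ds.
\end{equation}

\medskip

{\bf Step 4}. We derive a differential inequality for $\tr\Xi$. Interchanging the two strategies in \eqref{Gam} gives an equation for $V_{21}-V_{22}=-(\Gamma+\Xi)$. Combining it with \eqref{Gam}, we find
\begin{equation}\label{Xi}
\begin{aligned}
-\dot\Xi={}&A_2^\top\Xi+\Xi A_1+C_2^\top\Xi C_1+(Bw)^\top\Gamma-\Gamma Bw+(Dw)^\top\Gamma C_1-C_1^\top\Gamma Dw\\
&+(F_2-F_1)^\top w+(\alpha_2-\alpha_1)^\top\Delta+(\beta_2-\beta_1)^\top\Delta C_1-\beta_1^\top\Delta Dw-\wt K.
\end{aligned}
\end{equation}
Put
$$
\mathcal R=a(\rho+g)^2+\sqrt a\,(\rho+g)|Dw|,
$$
and write $O(\mathcal R)$ for any function bounded in absolute value by $\cC\mathcal R$. By \eqref{dLam},
$$
|\alpha_2-\alpha_1-G_2\wh Bw|+|\beta_2-\beta_1|\le\cC(\sqrt a\,\rho+|Dw|).
$$
Taking the trace in \eqref{Xi} therefore gives
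\begin{equation}\label{e1}
-\tr\dot\Xi+\tr\wt K=\la F_2-F_1,w\ra+\la\Gamma-\Gamma^\top,Bw\ra+\la G_2\Delta,\wh Bw\ra+O(\mathcal R).
\end{equation}
The term $\la G_2\Delta,\wh Bw\ra$ has to be eliminated. By \eqref{Fi},
$$
F_2-F_1=S_2w+B^\top(V_2-V_1)+\wh B^\top G_2\Delta
+D^\top\big[(U_2-U_1)C_1+\Pi_2^\top\wh D^\top G_2\Pi_2-\Pi_1^\top\wh D^\top G_2\Pi_1\big].
$$
By \eqref{alg}, the square bracket is bounded by $\cC\sqrt a\,(\rho+g)$. Also $|\la\Xi,Bw\ra|\le\cC a\rho^2$. Thus
\begin{equation}\label{e2}
\la F_2-F_1,w\ra=\la S_2w,w\ra+\la\Gamma+\Gamma^\top,Bw\ra+\la G_2\Delta,\wh Bw\ra+O(\mathcal R).
\end{equation}
Eliminate $\la G_2\Delta,\wh Bw\ra$ between \eqref{e1} and \eqref{e2}, and use \eqref{Kest}. The result is
\begin{equation}\label{energy}
-\tr\dot\Xi+\kappa+\la S_2w,w\ra\le2\la F_2-F_1,w\ra-2\tr(\Gamma Bw)+\cC\mathcal R.
\end{equation}

\medskip

{\bf Step 5}. We close the estimate. By \eqref{parts} with $\varphi=\Gamma$, and by \eqref{ctrl},
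\begin{equation}\label{err}
\Big|\int_t^T\tr(\Gamma Bw)ds\Big|+\int_t^T\mathcal R\,ds\le\cC\big(\rho(t)\sigma(t)+\sigma(t)^2\big),
\quad\mbox{where}\quad\sigma(t)^2=g(t)^2+\int_t^Ta\rho^2ds.
\end{equation}
Both $\rho$ and $\sigma$ are nonincreasing. Since $S_2\ge0$ by Lemma \ref{Spos}, so is the bounded function
$$
e(t)=\rho(t)^2+\int_t^T\big(\kappa+\la S_2w,w\ra\big)ds.
$$
Integrate \eqref{energy} over $[\tau,T]$ and take the supremum over $\tau\in[t,T]$. This gives $e\le\cC(\eta+\rho\sigma+\sigma^2)$. By Young's inequality and \eqref{g},
\begin{equation}\label{close}
e(t)\le\cC\big(\eta+\sigma(t)^2\big),\qquad
\sigma(t)^2\le\cC\Big[\eta+\int_t^Tae\,ds+\Big(\int_t^T\sqrt\kappa\,ds\Big)^2\Big].
\end{equation}
Extend $e$ and $\kappa$ by zero beyond $T$. For any $h>0$, splitting the last integral at $t+h$ gives
$$
\Big(\int_t^T\sqrt\kappa\,ds\Big)^2\le2h\,e(t)+2T\,e(t+h)\le2h\,e(t)+\frac{2T}h\int_t^Te\,ds.
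$$
Fix $h$ so small that the term $2h\,e(t)$ can be absorbed in \eqref{close}. Then $e(t)\le\cC(\eta+\int_t^Tae\,ds)$. Gronwall's inequality and \eqref{close} yield
$$
e(0)+\sigma(0)^2\le\cC\eta.
$$

Now \eqref{st1} follows from \eqref{alg}, \eqref{basic} and \eqref{ctrl}. For \eqref{st2}, use \eqref{ctrl}, the identity $Rw=S_2w-D^\top U_2Dw$, and the bound $|S_2w|^2\le\cC\la S_2w,w\ra$. Finally, the integral over $[0,T]$ of the left side of \eqref{energy} is nonnegative. With \eqref{err}, this gives \eqref{st3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\Th_1,\Th_2\in\cE$, then $\eta=0$, and \eqref{st2} shows that $\Th_2-\Th_1\in\bL_0$.

Conversely, let $w\in\bL_0$. We claim that, for every $t$,
\begin{equation}\label{null}
R(s,t)w(s)=0\quad\mbox{for a.e. }s\in[t,T].
\end{equation}
Let $v$ be a column of $w$. For any measurable $E\subset[t,T]$, the control $v{\bf 1}_E$ generates the state $(X,Y,Z)=0$ from $(t,0)$. Apply \eqref{coer} to these controls for rational $t$, and use continuity in $t$. For a.e.\ $s$ we obtain
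$$
r(t):=\la R(s,t)v(s),v(s)\ra\ge\delta\la R_0(s,t)v(s),v(s)\ra\ge0,\qquad 0\le t\le s.
$$
Since $R'+R_0\ge0$, the nonnegative function $\exp(t/\delta)\,r(t)$ is nondecreasing. It vanishes at $t=s$, so $r=0$. Hence $\E\cJ(t,0;v)=0$. The Cauchy--Schwarz inequality for the nonnegative quadratic form $\E\cJ(t,0;\cdot)$ now gives $\int_t^T\la R(s,t)v,u\ra ds=0$ for all deterministic controls $u$. This proves \eqref{null}.

By \eqref{null} and the definition of $\bL_0$, replacing $\Th$ by $\Th+w$ changes neither \eqref{lin} nor the closed-loop state. It does not change $F$ either, because $Sw=0$. Hence $\cE$ is a coset of $\bL_0$, and $\Th^*$ is its element of least norm.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S3}

We first solve the regularized problems. For $\Th\in\bL$, let $\Sigma\ge0$ solve
$$
\dot\Sigma+\Sigma A_\Th+A_\Th^\top\Sigma+C_\Th^\top\Sigma C_\Th+\Th^\top\Th=0,\qquad\Sigma(T)=0,
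$$
and put
$$
f_\Th=\Th+B^\top\Sigma+D^\top\Sigma C_\Th.
$$
Replacing $R(s,t)$ by $R(s,t)+\e I$ leaves $\Pi$ unchanged and replaces $V$, $S$ and $F$ by
\begin{equation}\label{shift}
V+\e\Sigma,\qquad S+\e(I+D^\top\Sigma D),\qquad F+\e f.
\end{equation}
The quantities $\int_0^T|\dot\Sigma|\,ds$ and $\|f_\Th\|$ are bounded on bounded subsets of $\bL$, and $f$ also has property (F2).

\begin{proposition}\label{reg}
Let Assumption \ref{A1} hold, let the cost be convex, and let $\e>0$. Then the problem with control weight $R+\e I$ has exactly one equilibrium $\Th_\e$. Its matrix $S$ is at least $\e I$, and $F_{\Th_\e}=-\e f_{\Th_\e}$.
\end{proposition}

\begin{proof}
In this proof, all notation refers to the regularized problem, and constants may depend on $\e$. By Lemma \ref{Spos} and \eqref{shift}, $S_\Th\ge\e I$ for every $\Th$. In particular $\bL_0=\{0\}$. Uniqueness follows from Remark \ref{cases}(c) and Theorem \ref{T1}. It remains to solve $F_\Th=0$.

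Suppose that $F_\Th=0$ on some interval $[t_0,T]$. We bound $\Th$ there, with constants independent of $\Th$ and $t_0$. Let $t\ge t_0$, $|x|=1$ and $u=\Th\Phi(\cdot,t)x$. Regard $u$ as an open-loop control. By linearity and the standard estimates for \eqref{state} (see \cite[Sections 3.1 and 4.1]{LZ}),
$$
\la V(t)x,x\ra\ge2\E\cJ(t,0;u)-\cC(1+\|u\|)\ge\frac\e2\|u\|^2-\cC.
$$
With $K=[z_\Th,z_\Th]'_t$, the same estimates give $|\Pi(t)x|^2+|\la K(t)x,x\ra|\le\cC(1+\|u\|^2)$. Hence
\begin{equation}\label{apr}
V\ge-\cC I,\qquad |\Pi|^2+|K|\le\cC(1+|V|)\qquad\mbox{on }[t_0,T].
\end{equation}
Take $\Th_i=\Th_j=\Th$ in \eqref{Vij}, and use $L=-S\Th$. This gives
$$
-\dot V=\mathcal H+\Th^\top L+L^\top\Th+\Th^\top S\Th-K=\mathcal H-\Th^\top S\Th-K,
$$
where $\mathcal H$ collects the terms, other than $K$, with no explicit factor $\Th$. Thus $|\mathcal H|\le\cC(1+|V|+|\Pi|^2)$. By \eqref{apr},
$$
-\cC I\le V(t)\le\cC\Big(1+\int_t^T|V|\,ds\Big)I.
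$$
Gronwall's inequality bounds $V$, and then $\Pi$ and $L$. So $|\Th|=|S^{-1}L|\le\cC_*$ on $[t_0,T]$, for a constant $\cC_*$ independent of $t_0$.

By (F1), the map $\Th\mapsto-S_\Th^{-1}L_\Th$ is bounded and Lipschitz from the ball of radius $\cC_*\sqrt T+1$ in $\bL$ into $L^\infty$. Keep the solution on $[t_0,T]$ fixed, and let $\Th$ vary in the unit ball of $L^2((t_0-h)^+,t_0)$, setting it to zero at earlier times. Restricted to this interval, the map has $L^2$ bound and Lipschitz constant at most $\cC\sqrt h$. For a small $h$ independent of $t_0$, it is a contraction of the unit ball. By (F2), its fixed point extends the solution to $[(t_0-h)^+,T]$. Starting at $t_0=T$, we reach $0$ in finitely many steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We return to the notation of the original problem. Steps 1 and 2 prove (i), and Step 3 proves (ii).

\medskip

{\bf Step 1}. We prove weak convergence of a stopped difference. Let $t_\e$ be the smallest $t\in[0,T]$ with $\int_t^T|\Th_\e-\Th^*|^2ds\le1$, and put
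$$
w_\e=(\Th_\e-\Th^*){\bf 1}_{[t_\e,T]}.
$$
Apply Theorem \ref{stab} to $\Th_1=\Th^*$ and $\Th_2=\Th^*+w_\e$, with $\ell=\|\Th^*\|+1$. We have $F_1=0$. By (F2), $F_2=-\e f_2$ on $[t_\e,T]$. So the number \eqref{eta} is
\begin{equation}\label{etae}
\eta_\e=\e\sup_{t\in[0,T]}\Big(-\int_t^T\la f_2,w_\e\ra ds\Big)\le\cC\e.
\end{equation}
By \eqref{st2}, every weak cluster point of $w_\e$ as $\e\to0$ lies in $\bL_0$. This space is invariant under multiplication by indicator functions, so it is orthogonal to $\Th^*{\bf 1}_{[t,T]}$. Therefore
\begin{equation}\label{orth}
\int_t^T\la\Th^*,w_\e\ra ds\to0
\end{equation}
for each $t$. These functions of $t$ are equicontinuous because $\|w_\e\|\le1$. Hence \eqref{orth} is uniform in $t$.

\medskip

{\bf Step 2}. We prove strong convergence. By definition of $f$,
$$
\la f_2,w_\e\ra=|w_\e|^2+\la\Th^*,w_\e\ra+\la\Sigma_2,Bw_\e\ra+\la\Sigma_2C_2,Dw_\e\ra.
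$$
The integrals over $[t,T]$ of the last two terms are $O(\sqrt\e)$, uniformly in $t$. This follows from \eqref{st2} and \eqref{etae}, after an integration by parts for the term containing $B$. With \eqref{orth}, we obtain
\begin{equation}\label{fw}
\int_t^T\la f_2,w_\e\ra ds=\int_t^T|w_\e|^2ds+o(1)\quad\mbox{uniformly in }t.
\end{equation}
Substitution in \eqref{etae} improves the bound to $\eta_\e=o(\e)$. Now \eqref{st3} and \eqref{fw} give
$$
\e\big(\|w_\e\|^2+o(1)\big)=-\int_0^T\la F_2-F_1,w_\e\ra ds\le\cC\eta_\e=o(\e).
$$
Thus $\|w_\e\|\to0$. Since $t_\e>0$ would imply $\|w_\e\|=1$, we have $t_\e=0$ and $\Th_2=\Th_\e$ for small $\e$. The rate in (i) follows from \eqref{st1} and $\eta_\e=o(\e)$.

\medskip

{\bf Step 3}. Suppose that $\Th^j=\Th_{\e_j}$ is bounded for some sequence $\e_j\to0$. We construct an equilibrium. Pass to a subsequence converging weakly to some $\Th\in\bL$, and mark the objects attached to $\Th^j$ by a superscript $j$.

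We have $\|F^j\|\le\cC\e_j$. For the pair $\Th^j,\Th^l$, it follows that $\eta\le\cC(\e_j+\e_l)$. By \eqref{st1}, $V^j$ and $\Pi^j$ converge uniformly to some $\bar V$ and $\bar\Pi$. Fix $t<T$ and $x\in\R^n$. Again by \eqref{st1}, $X^j=\Phi^j(\cdot,t)x$ converges in $C([t,T];L^2(\Omega))$ to some $X$.

The controls $u^j=\Th^jX^j$ converge weakly in $\cU[t,T]$ to $u=\Th X$. Indeed, $\|\Th^j(X^j-X)\|\to0$, and for every $v\in\cU[t,T]$,
$$
\E\int_t^T\la(\Th^j-\Th)X,v\ra ds=\int_t^T\big\la\Th^j-\Th,\E[vX^\top]\big\ra ds\to0.
$$
The solution of \eqref{state} is a continuous affine function of the control, hence weakly continuous. So $X$ is the forward state generated by $u=\Th X$, and $\bar\Pi(t)x$ is the corresponding $Y(t)$. Thus $\bar\Pi=\Pi_\Th$.

The form $q(v)=2\E\cJ(t,0;v)$ is convex and continuous, hence weakly lower semicontinuous. By the bound on $\tr\Xi$ in \eqref{st1},
$$
0\le q(u^j-u)\le\liminf_{l\to\infty}q(u^j-u^l)\le\cC\e_j|x|^2.
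$$
The difference $2\E\cJ(t,x;u^j)-2\E\cJ(t,x;u)$ equals $q(u^j-u)$ plus a fixed continuous linear functional of $u^j-u$. It therefore tends to zero, which shows that $\bar V=V_\Th$.

By \eqref{defs}, $S^j\to S_\Th$ and $L^j\to L_\Th$ in $L^\infty$. Hence $F^j=S^j\Th^j+L^j$ converges weakly to $F_\Th$, and $F_\Th=0$. Lemma \ref{Spos} gives $\Th\in\cE$.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S4}

We first encode an analytic set by quadratic identities. For a bounded open interval $I$, fix $\chi_I\in C_c(I;[0,1])$ equal to $1$ on the middle third of $I$. Put $\omega=\chi_{(1,2)}$.

\begin{proposition}\label{code}
Let $\mathcal A\subset[0,1]$ be analytic. There are numbers $c_l$ and functions $\mu_l,\nu_l,\nu_*\in C([0,2])$, $l\ge1$, with the following properties. All these functions vanish on $[0,1]$, the functions $\nu_*$, $\omega+\mu_l$ and $\omega+\nu_l$ are nonnegative, and
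\begin{equation}\label{small}
\max|\mu_l|+\max|\nu_l|+|c_l|\le2^{-l}.
\end{equation}
Let $\mathcal Z$ be the set of all $\theta\in L^2(1,2)$ such that, with $p(s)=1+\int_s^2\theta\,dr$,
\begin{equation}\label{ident}
\int_1^2(\mu_lp^2+\nu_l\theta^2)ds=c_l\qquad\mbox{for all }l\ge1.
\end{equation}
Then $\{\int_1^2\nu_*\theta^2ds:\theta\in\mathcal Z\}=\mathcal A$, and every $\theta\in\mathcal Z$ satisfies
\begin{equation}\label{base}
p(1)=1,\qquad\int_1^2\omega(p^2+\theta^2)ds=2+\int_1^2\omega\,ds.
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1}. We represent $\mathcal A$ by a tree. Consider finite words $\sigma$ over the alphabet $\{0,1\}\times\mathbb N$, and write $|\sigma|$ for the length. The preimage of $\mathcal A$ under the continuous surjection $(a_i)\mapsto\sum_{i\ge1}a_i2^{-i}$ is analytic. It is therefore the projection of a closed subset of $\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$ \cite[Section 14]{Kechris}. Let $\mathcal T$ be the set of nonempty initial segments of elements of this closed set. Call a sequence $((a_i,j_i))_{i\ge1}$ a \emph{branch} if all its nonempty initial segments lie in $\mathcal T$. Then
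\begin{equation}\label{tree}
\mathcal A=\Big\{\sum_{i\ge1}a_i2^{-i}:\ ((a_i,j_i))_{i\ge1}\mbox{ is a branch}\Big\}.
\end{equation}

\medskip

{\bf Step 2}. We attach a function to each branch. By a \emph{subdivision} of an interval we mean a family of disjoint open intervals in its middle third, which is either finite or a sequence converging to a point. Choose successively:
\begin{itemize}
\item a subdivision $\{O_{i,a}\}$ of $(1,2)$, indexed by $i\ge1$ and $a\in\{0,1\}$;
\item a subdivision $\{J_{\sigma,a}\}$ of each $O_{i,a}$, indexed by the words $\sigma$ of length $i-1$;
\item a subdivision $\{I_{\sigma(a,j)}\}$ of each $J_{\sigma,a}$, indexed by $j\in\mathbb N$.
\end{itemize}
Here $\sigma(a,j)$ is the word $\sigma$ followed by the letter $(a,j)$. Each nonempty word has received an interval $I_\sigma$, and these intervals are disjoint. Their union differs from its closure $\mathcal K$ by a countable set.

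Let $\lambda_i=(2/3)^i$. For each nonempty $\sigma$, choose a smooth $\psi_\sigma$ supported in the middle third of $I_\sigma$, such that
$$
|\psi_\sigma|\le\frac12,\qquad\int\psi_\sigma\,ds=0,\qquad\int\phi_\sigma\,ds=\lambda_{|\sigma|},\quad\mbox{where }\phi_\sigma=\frac{\dot\psi_\sigma^2}{4(1+\psi_\sigma)}.
$$
To do so, compress a nonzero bump of mean zero in time until the last integral exceeds $\lambda_{|\sigma|}$, and then reduce its amplitude.

For a branch with initial segments $\sigma_1,\sigma_2,\dots$, set
\begin{equation}\label{branch}
p=\Big(1+\sum_{i\ge1}\psi_{\sigma_i}\Big)^{1/2}=1+\sum_{i\ge1}\big(\sqrt{1+\psi_{\sigma_i}}-1\big),\qquad\theta=-\dot p.
\end{equation}
The supports are disjoint and $\sum\lambda_i=2$. So the last series converges in $H^1(1,2)$, with $p(2)=1$ and $\theta^2=\sum_i\phi_{\sigma_i}$, and \eqref{base} holds. The function $\nu_*=\sum_{i\ge1}(3/4)^i\chi_{O_{i,1}}$ is continuous and nonnegative, and
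$$
\int_1^2\nu_*\theta^2ds=\sum_{i\ge1}a_i2^{-i}.
$$
By \eqref{tree}, it remains to choose \eqref{ident} so that its solutions are exactly the functions \eqref{branch}.

\medskip

{\bf Step 3}. We impose three groups of identities of the form \eqref{ident}. The first consists of
$$
\int_1^2{\rm dist}(s,\mathcal K\cup[0,1])\,\theta^2ds=0.
$$
It says that $\theta=0$ a.e.\ outside the intervals $I_\sigma$.

For the second group, fix a nonempty $\sigma$. Consider the space of pairs $(\mu,\nu)\in C_c(I_\sigma)^2$ with $\int(\mu\psi_\sigma+\nu\phi_\sigma)ds=0$. For each pair in a countable uniformly dense subset, impose
$$
\int\big(\mu(p^2-1)+\nu\theta^2\big)ds=0.
$$
A linear functional that vanishes on the kernel of another is a multiple of it. So these identities say that, for some $b_\sigma\in\R$,
\begin{equation}\label{bsig}
p^2=1+b_\sigma\psi_\sigma,\qquad\theta^2=b_\sigma\phi_\sigma\qquad\mbox{a.e.\ on }I_\sigma.
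\end{equation}

Put $b_\emptyset=1$. The third group requires
\begin{equation}\label{flow}
b_\sigma=0\ \mbox{ for nonempty }\sigma\notin\mathcal T,\qquad\sum_{a,j}b_{\sigma(a,j)}=b_\sigma\ \mbox{ for all }\sigma.
\end{equation}
Given the first two groups, these conditions can be written in the form \eqref{ident}, because
$$
b_\sigma=\frac1{\lambda_{|\sigma|}}\int\chi_{I_\sigma}\theta^2ds\quad(\sigma\ne\emptyset),\qquad
\sum_{a,j}b_{\sigma(a,j)}=\frac1{\lambda_{|\sigma|+1}}\int(\chi_{J_{\sigma,0}}+\chi_{J_{\sigma,1}})\theta^2ds.
$$

The functions \eqref{branch} satisfy all three groups. Conversely, let $\theta$ satisfy them. Insert \eqref{bsig} in the identity $(\frac d{ds}p^2)^2=4p^2\theta^2$. On the set where $\dot\psi_\sigma\ne0$, this gives
$$
b_\sigma^2(1+\psi_\sigma)=b_\sigma(1+b_\sigma\psi_\sigma),
$$
so $b_\sigma\in\{0,1\}$. By \eqref{flow}, the nonempty words with $b_\sigma=1$ are the initial segments $\sigma_i$ of one branch. The absolutely continuous functions $p^2$ and $1+\sum_i\psi_{\sigma_i}$ have the same derivative a.e.\ and agree at $s=2$. Hence they are equal. Since $p^2\ge1/2$ and $p(2)=1$, the function $p$ is positive, and \eqref{branch} holds.

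Finally, enumerate the identities and multiply each by a positive constant so that \eqref{small} holds. The kernels of the first group are nonnegative, and all others are supported where $\omega=1$. Hence $\omega+\mu_l$ and $\omega+\nu_l$ are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By (F1) and Proposition \ref{char}, $\cE$ is closed in $\bL$, and $\Th\mapsto V_\Th(0)$ is continuous. So $\mathcal V$ is analytic. The converse takes three steps.

\medskip

{\bf Step 1}. We define the problem. Take the objects of Proposition \ref{code}, and put
$$
\mu_0=\nu_0=0,\qquad c_0=0,\qquad \gamma=4+\int_1^2\omega\,ds,\qquad
E_l=\Big[\frac12+\frac3{2^{l+4}},\ \frac12+\frac4{2^{l+4}}\Big]\quad(l\ge0).
$$
Let $T=2$ and $H=1$, and let $A,C,D,\wh A,\wh C,\wh D$, $Q(\cdot,\cdot)$ and $N(\cdot,\cdot)$ vanish. Set
$$
(B,\wh B)=\begin{cases}(1,-\gamma)&\mbox{on }\bigcup_lE_l,\\(0,1)&\mbox{on }[1,2],\\(0,0)&\mbox{elsewhere}.\end{cases}
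$$
Let $G_2=1$ on $[0,3/4]$ and $G_2=0$ on $[1,2]$. Prescribe
$$
\big(M(\cdot,t),R(\cdot,t),G_1(t)\big)=\begin{cases}
(0,\nu_*,1),&t=0,\\
(\omega,\omega,1),&t=1/2,\\
(\omega+\mu_l,\omega+\nu_l,1-c_l),&t\in E_l,\\
(0,0,1),&t\in[1,2].
\end{cases}
$$
Extend all weights affinely in $t$ across the remaining intervals. They are continuous and nonnegative, and $G_1\ge1/2$. The gap between $E_{l+1}$ and $E_l$ has length $2^{-l-4}$, so \eqref{small} gives Assumption \ref{A1}.

\medskip

{\bf Step 2}. We find all equilibria. Since $R(t,t)=0$ and $D=0$, we have $S=0$ and $F=BV+\wh BG_2\Pi$. Thus $F$ vanishes outside $\bigcup_lE_l$ for every strategy.

Let $\theta$ be the restriction of $\Th$ to $(1,2)$. Then $\Pi=p$ on $[1,2]$. For $t\in E_l$, the function $P(s;t)$ does not depend on $t$, and we call it $P_l(s)$. It satisfies
$$
P_l(1)=1-c_l+\int_1^2\big((\omega+\mu_l)p^2+(\omega+\nu_l)\theta^2\big)ds>0.
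$$
For $s\le1$, the equations \eqref{lin} read
\begin{equation}\label{early}
-\dot P_l=2B\Th P_l,\qquad-\dot\Pi=B(\Pi-\gamma)\Th.
\end{equation}
In particular $P_l>0$. On $E_l$ we have
\begin{equation}\label{Fl}
F=P_l+\Pi(\Pi-\gamma),\qquad-\dot F=\big(2F-\gamma(\Pi-\gamma)\big)\Th.
\end{equation}
If $F=0$ on $E_l$, then $\Pi\ne\gamma$ there because $P_l>0$, and so $\Th=0$ a.e.\ on $E_l$. If $\Th$ vanishes on all the $E_l$, then $P_l$ and $\Pi$ are constant for $s\le1$ by \eqref{early}. By Proposition \ref{char}, $\Th\in\cE$ if and only if
\begin{equation}\label{last}
\Th=0\ \mbox{ a.e.\ on }\bigcup_lE_l,\qquad P_l(1)=p(1)\big(\gamma-p(1)\big)\ \mbox{ for all }l\ge0.
\end{equation}

Subtracting the equation for $l=0$ from the others gives \eqref{ident}. So every equilibrium has $\theta\in\mathcal Z$. Conversely, if $\theta\in\mathcal Z$, then \eqref{ident} and \eqref{base} give $P_l(1)=\gamma-1$ and $p(1)=1$. The extension of $\theta$ by zero therefore satisfies \eqref{last}. For every equilibrium,
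$$
V(0)=G_1(0)+\int_1^2\nu_*\theta^2ds+\Pi(0)^2=2+\int_1^2\nu_*\theta^2ds.
$$
Hence $\mathcal V=2+\mathcal A$.

\medskip

{\bf Step 3}. We examine the regularized equilibria, which exist by Proposition \ref{reg}. On $[1,2]$ we have $F=0$ and $f=\Th$, so $\Th_\e=0$ there. At the right endpoint $3/4$ of $E_0$, this gives $\Pi=1$ and $P_0=\gamma-3$. Thus $F_{\Th_\e}(3/4)=-2$.

Suppose that $\Th_\e$ were bounded along a sequence $\e\to0$. By \eqref{Fl} and (F1), the functions $F_{\Th_\e}$ would be equicontinuous on $E_0$. They would also tend to zero in $L^2$, since $F_{\Th_\e}=-\e f_{\Th_\e}$. This contradicts $F_{\Th_\e}(3/4)=-2$. Hence $\|\Th_\e\|\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMZ} M. Ait Rami, J. B. Moore and X. Y. Zhou, Indefinite stochastic linear quadratic control and generalized differential Riccati equation, {\it SIAM J. Control Optim.} 40 (2001), 1296--1311.

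\bibitem{Datta} R. S. Datta, Universality of Nash equilibria, {\it Math. Oper. Res.} 28 (2003), 424--432.

\bibitem{Goh} B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, {\it SIAM J. Control} 4 (1966), 716--731.

\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, {\it SIAM J. Control Optim.} 55 (2017), 1261--1279.

\bibitem{Kechris} A. S. Kechris, {\it Classical Descriptive Set Theory}, Springer, New York, 1995.

\bibitem{LM0} Q. L\"u and B. Ma, Time-inconsistent stochastic linear quadratic control problem with indefinite control weight costs, {\it Sci. China Math.} 67 (2024), 211--236.

\bibitem{LM} Q. L\"u and B. Ma, Time-inconsistent linear quadratic optimal control problem for forward-backward stochastic differential equations, {\it ESAIM Control Optim. Calc. Var.} 30 (2024), Paper No. 76; arXiv:2312.08713.

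\bibitem{LMW} Q. L\"u, B. Ma and H. Wang, Forward-backward stochastic linear-quadratic optimal controls: equilibrium strategies and non-symmetric Riccati equations, {\it SIAM J. Control Optim.} 64 (2026); arXiv:2504.14288.

\bibitem{LMW2} Q. L\"u, B. Ma and H. Wang, Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations, arXiv:2612.35173.

\bibitem{LZ} Q. L\"u and X. Zhang, {\it Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, Cham, 2021.

\bibitem{MW} B. Ma and H. Wang, Solvability of equilibrium Riccati equations: a direct approach, arXiv:2410.06090.

\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, {\it SIAM J. Control Optim.} 54 (2016), 2274--2308.

\bibitem{WSY} H. Wang, J. Sun and J. Yong, Weak closed-loop solvability of stochastic linear-quadratic optimal control problems, {\it Discrete Contin. Dyn. Syst.} 39 (2019), 2785--2805.

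\bibitem{WYZ} H. Wang, J. Yong and C. Zhou, Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions, {\it J. Math. Pures Appl.} 190 (2024), 103603.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations---time-consistent solutions, {\it Trans. Amer. Math. Soc.} 369 (2017), 5467--5523.

\end{thebibliography}

\end{document}
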